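\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remarks}{Remarks}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\head}[1]{\vskip 5mm\noindent #1\par\nobreak\vskip 2mm}
\newcommand{\bib}{\vskip 2mm\noindent}

\begin{document}

\noindent NECESSARY AND SUFFICIENT CONDITIONS AND THE EXACT RATE IN THE CENTRAL LIMIT THEOREM FOR THE LS ESTIMATOR IN SIMPLE LINEAR EV REGRESSION MODELS

\vskip 5mm
\noindent Key Words: LS estimator; EV regression models; central limit theorem; necessary and sufficient condition; Berry--Esseen bound.

\vskip 3mm
\noindent 2020 MR Subject Classification: Primary 62F12, Secondary 60F05, 62J05.
\begin{center}
Claude\\
Autonomous unpublished manuscript
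\end{center}

\head{ABSTRACT}

We determine exactly when the LS estimator of the slope in a simple linear errors-in-variables (EV) model is asymptotically normal. The design, the centering and the norming are arbitrary, and the i.i.d.\ errors need only have finite variances. We also bound the error of the normal approximation at the true slope from above and below. The bounds match up to constants and a term of order $n^{-1/2}$, uniformly over all designs. A necessary and sufficient condition is given for the intercept as well.

\head{1. INTRODUCTION}

When a regressor is measured with error, least squares is usually biased. Whether a normal approximation is still valid depends both on the spread of the true regressors and on the tails of the errors. The purpose of this paper is to settle this question for the simple linear EV model
\[
{\bf (C):}\quad
\begin{cases}
\eta_i=\theta+\beta x_i+\varepsilon_i,\quad \xi_i=x_i+\delta_i,\quad 1\le i\le n;\\
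(\varepsilon_i,\delta_i)\ \text{are i.i.d.\ copies of}\ (\varepsilon,\delta);\\
\ee\delta=\ee\varepsilon=0,\quad \ee\delta^2=\sigma_1^2,\quad \ee\varepsilon^2=\sigma_2^2,\quad 0<\sigma_1^2,\sigma_2^2<\infty.
\end{cases}
\]
Only the pairs $(\xi_i,\eta_i)$ are observed. The design points $x_i$ are constants, which we allow to depend on $n$. The errors $\varepsilon$ and $\delta$ may be dependent. With bars denoting averages, the LS estimators are
\[
\hat\beta_n=\frac{1}{\hat D_n}\sum_{i=1}^n(\xi_i-\bar\xi_n)(\eta_i-\bar\eta_n),\qquad
\hat\theta_n=\bar\eta_n-\hat\beta_n\bar\xi_n,
\]
where $\hat D_n=\sum_{i=1}^n(\xi_i-\bar\xi_n)^2$, and $\hat\beta_n=0$ if $\hat D_n=0$. We write
\begin{gather*}
\nu=\varepsilon-\beta\delta,\qquad \sigma^2=\ee\nu^2,\qquad \gamma=\ee\delta\nu,\\
a_i=x_i-\bar x_n,\qquad S_n=\sum_{i=1}^na_i^2,\qquad w_i=\frac{a_i}{\sqrt{S_n}},\qquad h_n=\max_{i\le n}|w_i|.
\end{gather*}
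Throughout, $n\ge2$, $S_n>0$ and $\sigma>0$.

Liu and Chen (2005) studied the consistency of $\hat\beta_n$, for which the key condition is $S_n/n\to\infty$. Miao, Yang and Shen (2007) proved that
\begin{equation}\label{clt}
\frac{\sqrt{S_n}}{\sigma}(\hat\beta_n-\beta)\dto N(0,1)
\end{equation}
if $n/\sqrt{S_n}\to0$, $h_n\to0$ and both errors have a finite moment of order greater than two. Miao, Wang and Zhao (2011) gave weaker sufficient conditions. Fan et al.\ (2010) and Zhang et al.\ (2020), among others, gave sufficient conditions for dependent errors. For regular designs, where least squares is inconsistent, its limit distribution was studied by Gleser, Carroll and Gallo (1987). Martsynyuk (2007) proved central limit theorems for generalized and modified LS estimators under fourth moments, and Martsynyuk (2013) treated the consistency of $\hat\beta_n$ for errors with infinite variance. As far as we know, neither a characterization of the asymptotic normality of $\hat\beta_n$ nor the exact rate in (\ref{clt}) has been obtained.

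Section 2 gives the characterization, with no assumption beyond the model. A special case is that, for $\gamma\ne0$, (\ref{clt}) holds if and only if $n/\sqrt{S_n}\to0$ and
\[
{\bf (L):}\quad h_n\to0\quad\text{or}\quad \nu\ \text{is normal}.
\]
For independent errors $\gamma=-\beta\sigma_1^2$, so $\gamma\neq0$ just means $\beta\ne0$. Section 3 shows that the error in (\ref{clt}) is then of the exact order of $n/\sqrt{S_n}$ plus the error for ordinary regression with the same design, up to a term of order $n^{-1/2}$. Section 4 treats $\hat\theta_n$. Section 5 corrects a necessity claim of Miao, Yang and Shen (2007) and works out two classes of examples.

\head{2. THE CENTRAL LIMIT THEOREM FOR THE ESTIMATOR OF THE SLOPE $\beta$}

We call $\hat\beta_n$ \emph{asymptotically normal} if it converges in law to $N(0,1)$ after some deterministic centering and norming. Point masses are counted among the normal laws. All limit statements below remain true, with the same proofs, along subsequences of $n$.

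If $X$ is a function of $(\varepsilon,\delta)$, then $X_i$ is its value at $(\varepsilon_i,\delta_i)$. Let $\Phi$ be the $N(0,1)$ distribution function, and put
\begin{gather*}
\|X\|=(\ee X^2)^{1/2},\qquad [y]_B=\max(-B,\min(y,B)),\\
d(X)=\sup_x\big|\pp(X\le x\|X\|)-\Phi(x)\big|.
\end{gather*}
We first recall three classical facts. For (a) and (c) see Feller (1971, Chapters XV and XVII), and for (b) see Gnedenko and Kolmogorov (1954, \S\S25--27).

\begin{lem}\label{classical}
(a) (Cram\'er) If a sum of two independent variables is normal, then both are normal.

(b) Let $X_{n,1},\dots,X_{n,n}$ be i.i.d., with $X_{n,1}\to0$ in probability, and let $s\ge0$. Then $c_n+\sum_iX_{n,i}\dto N(\mu,s^2)$ if and only if $n\pp(|X_{n,1}|>r)\to0$ for all $r>0$, $c_n+n\ee[X_{n,1}]_1\to\mu$ and $n\,Var[X_{n,1}]_1\to s^2$.

(c) If $X_{n,1},\dots,X_{n,n}$ are i.i.d.\ vectors in $\mathbb R^k$ and $\sum_iX_{n,i}$ converges in law, then the limit is infinitely divisible.
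\end{lem}

Put $D_n=S_n+n\sigma_1^2$. For $t\in\mathbb R$ and $B>0$ define
\begin{align*}
U_t&=\nu-2t\delta,\qquad W_t=\delta(\nu-t\delta)-(\gamma-t\sigma_1^2),\\
m_n(t,B)&=n\gamma-tD_n+n\ee[W_t]_B,\\
v_n(t,B)&=S_n\|U_t\|^2+\|\nu-t\delta\|^2+n\ee\big([W_t]_B^2\big).
\end{align*}
Given constants $t_n\in\mathbb R$ and $B_n>0$, let
\[
T_n=\frac{D_n}{B_n}(\hat\beta_n-\beta-t_n).
\]
Every centering and norming of $\hat\beta_n$ has this form.

\begin{thm}\label{main}
Under model (C), let $\mu\in\mathbb R$ and $s\ge0$. Then $T_n\dto N(\mu,s^2)$ if and only if the following conditions hold:
\begin{description}
\item[(A1)] $\|\nu-t_n\delta\|/B_n\to0$;
\item[(A2)] $n\pp(|W_{t_n}|>rB_n)\to0$ for every $r>0$;
\item[(A3)] $\max_{i\le n}|a_i|\cdot\|U_{t_n}\|\,d(U_{t_n})/B_n\to0$;
\item[(A4)] $m_n(t_n,B_n)/B_n\to\mu$ and $v_n(t_n,B_n)/B_n^2\to s^2$.
\end{description}
\end{thm}

To decide whether any constants work, it is enough to test one choice.

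\begin{thm}\label{exist}
Under model (C), the equations
\begin{equation}\label{canon}
m_n(t_n,B_n)=0,\qquad v_n(t_n,B_n)=B_n^2
\end{equation}
have a solution with $B_n>0$ for every $n$. For any choice of solutions, $\hat\beta_n$ is asymptotically normal if and only if (A1)--(A3) hold, and in that case $T_n\dto N(0,1)$.
\end{thm}

At the true slope the conditions simplify.

\begin{thm}\label{true}
Assume model (C).

(a) Let $\gamma\ne0$. Then (\ref{clt}) holds if and only if $n/\sqrt{S_n}\to0$ and (L) holds. If either condition fails, there are no constants $c_n>0$ with $c_n(\hat\beta_n-\beta)\dto N(0,1)$.

(b) Let $\gamma=0$ and $S_n/n\to\infty$. Then (\ref{clt}) holds if and only if (L) holds and
\begin{equation}\label{zero}
\frac n{\sqrt{S_n}}\,\ee[\delta\nu]_{\sqrt{S_n}}\to0,\qquad n\,\ee\min\Big(1,\frac{\delta^2\nu^2}{S_n}\Big)\to0.
\end{equation}
\end{thm}

\begin{remarks}
Theorems \ref{main} and \ref{exist} impose no growth or regularity condition on the design. They cover inconsistent $\hat\beta_n$, and $W_t$ may have infinite variance. Condition (A2) says that no single product of errors matters. Condition (A3) says that no single design point matters, unless the error attached to it is nearly normal.

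The sufficiency half of Theorem \ref{true}(a) contains Theorem 1 of Miao, Yang and Shen (2007). That half is elementary, and the new part is the converse. The remaining case of (\ref{clt}), where $\gamma=0$ and $S_n/n\not\to\infty$, is decided by Theorem \ref{main} with $t_n=0$ and $B_n=\sigma D_n/\sqrt{S_n}$.
\end{remarks}

We turn to the proofs. We have
\begin{align*}
\hat D_n&=S_n+2\sum_ia_i\delta_i+\sum_i\delta_i^2-n\bar\delta_n^2,\\
\hat D_n(\hat\beta_n-\beta)&=\sum_ia_i\nu_i+\sum_i\delta_i\nu_i-n\bar\delta_n\bar\nu_n.
\end{align*}
The first formula gives $\hat D_n-D_n=O_P(\sqrt{S_n})+o_P(n)$. Hence, for every design,
\begin{equation}\label{den}
\hat D_n/D_n\xrightarrow{\pp}1.
\end{equation}
Together the two formulas give, for every $t$,
\begin{equation}\label{id}
\hat D_n(\hat\beta_n-\beta-t)=\sum_ia_iU_{t,i}+\Big\{\sum_iW_{t,i}-n\bar\delta_n(\bar\nu_n-t\bar\delta_n)+n\gamma-tD_n\Big\}.
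\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\ee|n\bar\delta_n(\bar\nu_n-t\bar\delta_n)|\le\sigma_1\|\nu-t\delta\|,\qquad \ee|W_t|\le2\sigma_1\|\nu-t\delta\|.
\end{equation}

The term in braces in (\ref{id}) is a symmetric function of the $n$ error pairs. We shall see that it is therefore asymptotically independent of the first term, so that Cram\'er's theorem separates the two. Let $\mathcal K$ be the set of linear combinations $X$ of $\varepsilon$ and $\delta$ with $\|X\|=1$. It is compact in $L^2$.

The next lemma rests on the rank coupling of H\'ajek (1961) and on the quantile metric used by Bickel and Freedman (1981). A closely related permutation limit theorem is in Lockhart (2016).

\begin{lem}\label{couple}
Let $X\in\mathcal K$, $G_n=\sum_iw_iX_i$, and let $H_n$ be a symmetric function of the pairs $(\varepsilon_i,\delta_i)$, $i\le n$. On an enlarged probability space there are variables $G_n'$, distributed as $G_n$ and independent of $H_n$, with $\|G_n-G_n'\|\to0$.
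\end{lem}

\begin{proof}
Let $\pi(i)$ be the rank of $X_i$, with ties broken by independent uniform variables. By symmetry, $\pi$ is a uniform permutation independent of $H_n$. Let $X'_{(1)}\le\dots\le X'_{(n)}$ be the order statistics of an independent sample from the law of $X$. The variables $X'_{(\pi(i))}$ are then i.i.d.\ copies of $X$, jointly independent of $H_n$. Put $G_n'=\sum_iw_iX'_{(\pi(i))}$.

The differences $e_i=X_i-X'_{(\pi(i))}$ are exchangeable, and $\sum_{i\ne j}w_iw_j=-1$. Therefore
\[
\|G_n-G_n'\|^2=\ee e_1^2-\ee e_1e_2\le2\ee e_1^2=2\ee\Big\{\frac1n\sum_k(X_{(k)}-X'_{(k)})^2\Big\}.
\]
The last average is the squared $L^2(0,1)$ distance between the two empirical quantile functions. Almost surely, each of them converges almost everywhere to the quantile function of $X$, and its norm tends to $\|X\|$. So both converge in $L^2(0,1)$, and the average tends to $0$ almost surely. It is bounded by $2n^{-1}\sum_k\{X_{(k)}^2+(X'_{(k)})^2\}$, which is uniformly integrable. Hence its expectation tends to $0$.
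\end{proof}

\begin{lem}\label{linear}
Let $X\in\mathcal K$. Then $\sum_iw_iX_i$ converges to a normal law if and only if $h_n\to0$ or $X$ is normal. The limit is then $N(0,1)$. In particular, no subsequential limit is a point mass.
\end{lem}

\begin{proof}
If $X$ is normal, the sum is $N(0,1)$. If $h_n\to0$, Lindeberg's condition holds, since the Lindeberg sum is at most $\ee X^2\mathbf 1_{\{h_n|X|>r\}}$. Suppose the limit is normal and $h_n\not\to0$. Along a subsequence, one weight tends to some $w\ne0$ and the sum of the other terms converges in law. By Lemma \ref{classical}(a), $wX$ is normal.
\end{proof}

\begin{lem}\label{product}
Let $Y^{(n)}\in\mathcal K$ and $c_n\in\mathbb R$. Then $c_n+\sum_i\delta_iY_i^{(n)}-n\bar\delta_n\bar Y_n^{(n)}$ does not converge to a normal law.
\end{lem}

\begin{proof}
Suppose that it does. Then $A_n=c_n+\sum_i\delta_iY^{(n)}_i$ is tight. Along a subsequence, $Y^{(n)}$ converges in $L^2$ and
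\[
(A_n,\sqrt n\,\bar\delta_n,\sqrt n\,\bar Y^{(n)}_n)\dto(A,N_1,N_2),
\]
where $(N_1,N_2)$ is centered Gaussian with variances $\sigma_1^2$ and $1$. The vector on the left is a sum of $n$ i.i.d.\ vectors, so the limit is infinitely divisible. Since $(N_1,N_2)$ is Gaussian, the L\'evy measure is carried by the first axis. We may thus write $A=J+N_0$, where $(N_0,N_1,N_2)$ is Gaussian and independent of $J$.

Now $J+(N_0-N_1N_2)$ is normal, so $N_0-N_1N_2$ is normal by Lemma \ref{classical}(a). As a difference of two normal variables, $N_1N_2$ has all exponential moments. On the other hand, write $N_2=cN_1+N_3$ with $N_3$ independent of $N_1$. Then
\[
\ee e^{yN_1N_2}=\ee\exp\{(yc+y^2\|N_3\|^2/2)N_1^2\}.
\]
This is infinite for some $y$, because $c$ and $N_3$ do not both vanish. We have a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{den}) we may replace $T_n$ by $T_n^*=(\hat D_n/D_n)T_n$. Write $U_{t_n}=\|U_{t_n}\|X^{(n)}$ with $X^{(n)}\in\mathcal K$, and put $\ell_n=\sqrt{S_n}\|U_{t_n}\|/B_n$. Let $B_nH_n$ be the term in braces in (\ref{id}) at $t=t_n$.

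For each implication it suffices to show that every subsequence has a further subsequence on which the conclusion holds. So we may assume that
\[
X^{(n)}\to X\ \text{in}\ L^2,\qquad \ell_n\to\ell\in[0,\infty],\qquad h_n\to h,\qquad \sum_iw_iX_i\dto G.
\]
Since $\|\sum_iw_i(X_i^{(n)}-X_i)\|=\|X^{(n)}-X\|\to0$, Lemma \ref{couple} gives
\begin{equation}\label{split}
T_n^*=\ell_n(G_n'+o_P(1))+H_n,
\end{equation}
where $G_n'\dto G$ and $G_n'$ is independent of $H_n$. We make two observations for the case $\ell<\infty$.

(i) \emph{Condition (A3) holds if and only if $\ell G$ is normal, and then $\ell G\sim N(0,\ell^2)$.} Indeed, (A3) reads $\ell_nh_nd(X^{(n)})\to0$. By P\'olya's theorem, $d(X^{(n)})\to0$ if and only if $X$ is normal. So (A3) means that $\ell=0$, or $h=0$, or $X$ is normal. Now apply Lemma \ref{linear}.

(ii) \emph{Under (A1), conditions (A2) and (A4) hold if and only if $\ell\le s$ and $H_n\dto N(\mu,s^2-\ell^2)$.} To see this, write $W=W_{t_n}$ and $\omega_n=\ee|W|$. By (\ref{cs}), $\omega_n=o(B_n)$ and
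\[
H_n=B_n^{-1}\Big(\sum_iW_i+n\gamma-t_nD_n\Big)+o_P(1).
\]
When $\omega_n>0$, the variable $W/\omega_n$ lies in the unit sphere of a fixed finite-dimensional subspace of $L^1$. This sphere is uniformly integrable, so $\ee|W-[W]_{B_n}|=o(\omega_n)$. As $\ee W=0$, it follows that $\ee[W]_{B_n}=o(\omega_n)$ and $\ee([W]_{B_n}^2)\ge(1-o(1))\omega_n^2$. Hence
\[
Var[W]_{B_n}=(1+o(1))\,\ee([W]_{B_n}^2),
\]
which is also true when $\omega_n=0$. Lemma \ref{classical}(b) now gives (ii).

\emph{Sufficiency.} By (A4), $\ell<\infty$. The conclusion follows from (\ref{split}), (i) and (ii).

\emph{Necessity.} If $\ell=\infty$, then $G_n'+H_n/\ell_n\to0$ in probability. By independence, the characteristic function of $G$ has modulus one everywhere. So $G$ is a point mass, contrary to Lemma \ref{linear}. Thus $\ell<\infty$ and $H_n$ is tight, and we may assume $H_n\dto H$. Then $\ell G+H\sim N(\mu,s^2)$ with independent summands, so both summands are normal. By (i), (A3) holds and $H\sim N(\mu,s^2-\ell^2)$.

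Put $k_n=\|\nu-t_n\delta\|/B_n$. Suppose that $k_n\to k\in(0,\infty]$ along a subsequence. Then $H_n/k_n$ converges to a normal law. This contradicts Lemma \ref{product} with $Y^{(n)}=(\nu-t_n\delta)/\|\nu-t_n\delta\|$. So (A1) holds, and (ii) gives (A2) and (A4).
\end{proof}

For Theorem \ref{exist} we need one more lemma.

\begin{lem}\label{test}
Suppose that $\hat\beta_n$ is asymptotically normal. Then (A1)--(A3) hold for all constants $t_n,B_n$ such that $\liminf_n\pp(|T_n|\le K)>0$ for some $K$.
\end{lem}

\begin{proof}
We can write $T_n=b_nT_n'+c_n$ with $b_n>0$ and $T_n'\dto N(0,1)$. By P\'olya's theorem, $\Phi((K-c_n)/b_n)-\Phi((-K-c_n)/b_n)$ has a positive lower limit. Hence $b_n$ is bounded, and then so is $c_n$. Every subsequence therefore has a further subsequence along which $T_n$ converges to a normal law. Apply Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
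Fix $n$. Since $\sigma>0$, the variables $U_t$ and $\nu-t\delta$ cannot both vanish. So $v_n(t,B)/B^2$, which is jointly continuous, decreases strictly from $\infty$ to $0$ as $B$ increases. It equals $1$ at a unique point $B(t)$, which is continuous in $t$. As $|t|\to\infty$, $W_t/t\to\sigma_1^2-\delta^2$ in $L^1$. Since $[W_t]_B/t\le(W_t/t)^+$, we obtain
\[
\limsup_{|t|\to\infty}\frac{m_n(t,B(t))}t\le-D_n+n\ee(\sigma_1^2-\delta^2)^+\le-S_n<0.
\]
So the continuous function $m_n(t,B(t))$ changes sign, and (\ref{canon}) has a solution.

Any solution satisfies (A4) with $\mu=0$ and $s=1$. Thus (A1)--(A3) imply $T_n\dto N(0,1)$.

For the converse, write $W=W_{t_n}$. By (\ref{canon}), $n\pp(|W|>B_n)\le1$. So the event $\{\max_i|W_i|\le B_n\}$ has probability at least $(1-1/n)^n\ge1/4$. On this event, by (\ref{id}) and (\ref{canon}), $T_n^*$ equals
\[
\frac1{B_n}\Big\{\sum_ia_iU_{t_n,i}+\sum_i\big([W_i]_{B_n}-\ee[W]_{B_n}\big)-n\bar\delta_n(\bar\nu_n-t_n\bar\delta_n)\Big\}.
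\]
By (\ref{canon}) and (\ref{cs}), this variable has $L^1$ norm at most $2+\sigma_1$. Hence $\pp(|T_n^*|\le8(2+\sigma_1))\ge1/8$. In view of (\ref{den}), Lemma \ref{test} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{true}]
(a) Suppose that $c_n(\hat\beta_n-\beta)\dto N(0,1)$. Apply Theorem \ref{main} with $t_n=0$ and $B_n=D_n/c_n$. By (A1), $B_n\to\infty$, so $m_n(0,B_n)=n(\gamma+o(1))$. Then (A4) gives $n/B_n\to0$. Consequently
\[
n\ee([W_0]_{B_n}^2)\le nB_n\ee|W_0|=o(B_n^2),
\]
and (A4) gives $B_n\sim\sigma\sqrt{S_n}$. Thus $n/\sqrt{S_n}\to0$. Also (A3) becomes $h_nd(\nu)\to0$, which is (L).

Conversely, assume these two conditions. The same estimates and Markov's inequality give (A1)--(A4) for $t_n=0$, $B_n=\sigma\sqrt{S_n}$, $\mu=0$ and $s=1$. Since $D_n\sim S_n$, (\ref{clt}) follows.

(b) Again $D_n\sim S_n$. Apply Theorem \ref{main} with $t_n=0$, $B_n=\sqrt{S_n}$, $\mu=0$ and $s=\sigma$. Then (A1) is automatic, (A3) is (L), and (A4) is (\ref{zero}). The second half of (\ref{zero}) implies (A2).
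\end{proof}

\head{3. THE RATE OF CONVERGENCE FOR THE ESTIMATOR OF THE SLOPE $\beta$}

Put $\rho_n=n/\sqrt{S_n}$, $Z_n=\sigma^{-1}\sum_iw_i\nu_i$ and
\[
\Delta_n=\sup_x\Big|\pp\Big(\frac{\sqrt{S_n}}\sigma(\hat\beta_n-\beta)\le x\Big)-\Phi(x)\Big|,\qquad \Delta_n^0=d(Z_n).
\]
Thus $\Delta_n^0$ is the error of the normal approximation in an ordinary regression with known $x_i$ and errors $\nu_i$.

\begin{thm}\label{rate}
Under model (C), let $\gamma\ne0$. There are constants $c,C>0$, depending only on $\beta$ and the law of $(\varepsilon,\delta)$, such that for every $n$ and every design
\begin{equation}\label{two}
cR_n\le\Delta_n+n^{-1/2}\le CR_n,\qquad R_n=\min(1,\rho_n)+\Delta_n^0+n^{-1/2}.
\end{equation}
Moreover, if $\rho_n\to0$, then
\begin{equation}\label{lead}
\Delta_n=\frac{|\gamma|}{\sigma\sqrt{2\pi}}\,\rho_n+O(\Delta_n^0)+o(\rho_n+n^{-1/2}).
\end{equation}
The upper bound in (\ref{two}) and the expansion (\ref{lead}) also hold when $\gamma=0$.
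\end{thm}

\begin{remarks}
The theorem needs only second moments, so $\delta^2$ and $\delta\nu$ may be merely integrable. If also $\ee|\nu|^{2+\alpha}<\infty$ for some $0<\alpha\le1$, the Berry--Esseen theorem (Petrov, 1995, Chapter 5) gives $\Delta_n^0=O(\sum_i|w_i|^{2+\alpha})$. This sum is at least $n^{-1/2}$ and at most $h_n^\alpha$. Under the hypotheses of Miao, Yang and Shen (2007) we therefore get
\[
\Delta_n=O\Big(\frac n{\sqrt{S_n}}+\frac{\sum_i|x_i-\bar x_n|^{2+\alpha}}{S_n^{1+\alpha/2}}\Big).
\]
For $x_i=i$ and normal $\nu$, (\ref{lead}) gives $\sqrt n\,\Delta_n\to\sqrt{6/\pi}\,|\gamma|/\sigma$.

For sums of independent variables, two-sided bounds with a small additive term are classical; see Hall (1982) and Hall and Barbour (1984). We do not know whether the term $n^{-1/2}$ in (\ref{two}) can always be omitted.
\end{remarks}

In the proof we take $\sigma=1$, which amounts to dividing $\nu$ by $\sigma$. Put
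\[
\mu_n=\gamma\rho_n,\qquad F_n(x)=\pp(Z_n+\mu_n\le x),\qquad \Delta_n^*=\sup_x|F_n(x)-\Phi(x)|.
\]
Clearly
\begin{equation}\label{tri}
|\Delta_n^*-\Delta_n^0|\le|\mu_n|.
\end{equation}
We need three lemmas. The first is a randomized concentration inequality in the spirit of Chen and Shao (2007). Our version uses only a first moment and is expressed through $\Delta_n^0$ itself.

\begin{lem}\label{conc}
Let $Y\ge0$ be a function of $(\varepsilon,\delta)$ with $\ee Y\le1$, and let $u\ge n^{-1/2}$. With an absolute constant $C_0$, for all $x$,
\[
\pp\big(\bar Y_n>1,\ |Z_n-x|\le u\bar Y_n\big)\le C_0(u+\Delta_n^0)\,\ee Y.
\]
\end{lem}

\begin{proof}
For a set $I$ of one or two indices put
\[
Z^I=\sum_{k\notin I}w_k\nu_k,\qquad s_I=\sum_{k\in I}|w_k|,\qquad q_I=\sup_y\pp(y\le Z^I\le y+u).
\]
The variable $Z_n-Z^I$ is independent of $Z^I$, and it lies in $[-2s_I,2s_I]$ with probability at least $3/4$. Hence
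\[
\tfrac34q_I\le\sup_y\pp(y\le Z_n\le y+u+4s_I)\le u+4s_I+2\Delta_n^0.
\]
Now $n^{-1}\sum_k|w_k|\le n^{-1/2}\le u$. So both $n^{-1}\sum_iq_{\{i\}}$ and $n^{-2}\sum_{i\ne j}q_{\{i,j\}}$ are at most $12(u+\Delta_n^0)$.

Since $\bar Y_n^2\le\bar Y_n\max_iY_i/n+n^{-2}\sum_{i\ne j}Y_iY_j$, either $\bar Y_n\le2Y_i/n$ for some $i$, or $\bar Y_n^2\le2n^{-2}\sum_{i\ne j}Y_iY_j$. We split the event of the lemma accordingly.

In the first case, $2Y_i/n>1$ and $|Z_n-x|\le2uY_i/n$. Given the $i$th error pair, this confines $Z^I$ to at most $4Y_i/n+1\le6Y_i/n$ intervals of length $u$. This case contributes at most $6\,\ee Y\,n^{-1}\sum_iq_{\{i\}}$.

In the second case,
\[
1\le\frac2{n^2}\sum_{i\ne j}Y_iY_j\min\Big(1,\frac{u^2}{|Z_n-x|^2}\Big).
\]
Given the $i$th and $j$th pairs, the minimum has expectation at most $2(1+\sum_{k\ge1}k^{-2})q_{\{i,j\}}\le6q_{\{i,j\}}$. This case contributes at most $12(\ee Y)^2n^{-2}\sum_{i\ne j}q_{\{i,j\}}$. Adding the two contributions proves the lemma.
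\end{proof}

\begin{lem}\label{reduce}
For any sequence of designs with $\rho_n\le1$,
\[
\Delta_n=\Delta_n^*+o(\rho_n+\Delta_n^0+n^{-1/2}).
\]
\end{lem}

\begin{proof}
Put $u=\rho_n+n^{-1/2}$ and $T=\sqrt{S_n}(\hat\beta_n-\beta)$. When $\hat D_n>0$, the inequality $T\le x$ is equivalent to $Z_n+\mu_n+E_x\le x$, where
\[
E_x=\rho_n\Big(\frac1n\sum_i(\delta_i\nu_i-\gamma)-\bar\delta_n\bar\nu_n\Big)-x\Big(\frac{\hat D_n}{S_n}-1\Big).
\]
By the Cauchy--Schwarz inequality and $\sqrt{n/S_n}=\rho_n/\sqrt n\le1$,
\begin{equation}\label{Dbound}
\Big|\frac{\hat D_n}{S_n}-1\Big|\le2\Big(\frac{\sum_i\delta_i^2}{S_n}\Big)^{1/2}+\frac{\sum_i\delta_i^2}{S_n}\le\frac{\rho_n}{\sqrt n}\Big(1+\frac2n\sum_i\delta_i^2\Big).
\end{equation}
In particular $\pp(\hat D_n=0)=o(u)$, by Markov's inequality.

Fix $0<\kappa<1$. Write $\delta\nu-\gamma=A+A'$, with $A$ bounded and centered and $\ee|A'|\le\kappa^2/4$. The event
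\[
\Omega_n=\{|\bar A_n|\le\kappa/4,\ |\bar\delta_n\bar\nu_n|\le\kappa/4,\ \hat D_n>0\}
\]
fails with probability $O(1/n)+o(u)=o(u)$. Put
\[
Y=\frac2\kappa\big\{|A'|+2n^{-1/4}(1+2\delta^2)\big\},
\]
so that $\ee Y\le\kappa$ for large $n$. On $\Omega_n$, for $|x|\le2n^{1/4}$, (\ref{Dbound}) gives $|E_x|\le\kappa u\max(1,\bar Y_n)$.

Suppose that $\Omega_n$ occurs together with $\{T\le x,\ Z_n+\mu_n>x+\kappa u\}$ or with $\{T>x,\ Z_n+\mu_n\le x-\kappa u\}$. Then $|E_x|>\kappa u$ and $|E_x|\ge|Z_n+\mu_n-x|$. Hence $\bar Y_n>1$ and $|Z_n+\mu_n-x|\le u\bar Y_n$. By Lemma \ref{conc}, uniformly in $|x|\le2n^{1/4}$,
\[
F_n(x-\kappa u)-e_n\le\pp(T\le x)\le F_n(x+\kappa u)+e_n,
\]
where $e_n=C_0\kappa(u+\Delta_n^0)+o(u)$.

By monotonicity, the uniform distance of a distribution function from $\Phi$ exceeds its distance on $[-n^{1/4},n^{1/4}]$ by at most $\Phi(-n^{1/4})=o(u)$. Therefore $|\Delta_n-\Delta_n^*|\le\kappa u+e_n+o(u)$. Since $\kappa$ is arbitrary, the lemma follows.
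\end{proof}

The last lemma shows that the non-normality of $Z_n$ cannot cancel the bias $\mu_n$. It uses the method of integrating characteristic functions against test functions, as in Hall (1982).

\begin{lem}\label{cancel}
If $\mu_n\to0$ and (L) holds, then $\mu_n=O(\Delta_n^*)$.
\end{lem}

\begin{proof}
If $\nu$ is normal, then $\Delta_n^*=2\Phi(|\mu_n|/2)-1$ and we are done. So let $\nu$ be non-normal and $h_n\to0$.

Let $p\ge4$ be the least even integer for which $\ee\nu^p=\infty$ or the $p$th cumulant of $\nu$ is nonzero. Such a $p$ exists. Otherwise $\nu_1-\nu_2$ would have normal moments and so be normal, and Lemma \ref{classical}(a) would make $\nu$ normal. Note that $\ee\nu^{p-2}<\infty$. For small $s$ put
\begin{gather*}
\psi(s)=\log\ee e^{\ii s\nu}+\frac{s^2}2,\qquad g(s)=\ee\min(|s\nu|^p,|s\nu|^{p-2}),\\
P(s)=\sum_{j=0}^{p-2}\frac{(\ii s)^j}{j!}\ee\nu^j,\qquad r(s)=\ee e^{\ii s\nu}-P(s).
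\end{gather*}
We have $s^p=O(g(s))$, $P(s)=1+O(s^2)$ and $r(s)=O(s^{p-2})$. Hence $\log(P+r)=\log P+r+O(s^p)$. The even cumulants of orders $4,\dots,p-2$ vanish. So there are real numbers $c_j$ such that
\begin{equation}\label{psi}
\psi(s)=\sum_{3\le j<p,\ j\ \mathrm{odd}}c_j(\ii s)^j+r(s)+O(s^p).
\end{equation}

We claim that, for some $c>0$ and all small $s\ne0$,
\begin{equation}\label{sign}
\mathrm{Re}\,\psi(s)\ \text{has a fixed sign and}\ |\mathrm{Re}\,\psi(s)|\ge c\,g(s).
\end{equation}
If $\ee\nu^p<\infty$, then $\mathrm{Re}\,\psi(s)/s^p$ has a nonzero limit and $g(s)\le s^p\ee\nu^p$, so (\ref{sign}) holds. If $\ee\nu^p=\infty$, then $s^p=o(g(s))$ by monotone convergence. Moreover, for some $c'>0$,
\[
(-1)^{p/2}\Big(\cos y-\sum_{k=0}^{p/2-1}\frac{(-1)^ky^{2k}}{(2k)!}\Big)\ge c'\min(y^p,y^{p-2}).
\]
Indeed, the left side is the $(p-2)$-fold iterated integral of $1-\cos y$, so it is positive for $y\ne0$. It has order $y^p$ at $0$ and order $y^{p-2}$ at infinity. Thus $(-1)^{p/2}\mathrm{Re}\,r(s)\ge c'g(s)$, and (\ref{sign}) follows from (\ref{psi}).

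Next apply Taylor's formula separately on $\{|w\nu|\le1\}$ and on its complement. Uniformly in $0\le t\le1$, this gives
\begin{equation}\label{rem}
r(wt)=\frac{(\ii t)^{p-1}}{(p-1)!}\,\ee(w\nu)^{p-1}\mathbf 1_{\{|w\nu|\le1\}}+O(g(w)).
\end{equation}
For large $n$ define
\[
\Psi_n(t)=\ii\mu_nt+\sum_k\psi(w_kt),\qquad \Gamma_n=\sum_kg(w_k),\qquad \Lambda_n=\sup_{1/2\le t\le1}|\Psi_n(t)|.
\]
Since $\psi(s)=o(s^2)$, we have $\Lambda_n\to0$. By (\ref{psi}) and (\ref{rem}) there are complex numbers $b_{n,j}$ such that, uniformly on $[1/2,1]$,
\begin{equation}\label{poly}
\Psi_n(t)=\ii\mu_nt+\sum_{j=3}^{p-1}b_{n,j}t^j+O(\Gamma_n).
\end{equation}

Let $\chi$ be a fixed smooth real function with compact support in $(1/2,1)$. Then $f(y)=\int\chi(t)e^{t^2/2}e^{\ii ty}dt$ is a Schwartz function. Since $e^{\Psi_n(t)}=e^{t^2/2}\ee e^{\ii t(Z_n+\mu_n)}$, integration by parts gives
\[
\Big|\int\chi(t)(e^{\Psi_n(t)}-1)\,dt\Big|=\Big|\int f\,d(F_n-\Phi)\Big|\le\Delta_n^*\int|f'(y)|\,dy.
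\]
Therefore
\begin{equation}\label{testf}
\int\chi(t)\Psi_n(t)\,dt=O(\Delta_n^*+\Lambda_n^2).
\end{equation}

First take $\chi\ge0$, not identically zero, and take real parts in (\ref{testf}). By (\ref{sign}) and the bound $g(wt)\ge2^{-p}g(w)$ on $[1/2,1]$, we get $\Gamma_n=O(\Delta_n^*+\Lambda_n^2)$.

Next, the monomials $t,t^3,t^4,\dots,t^{p-1}$ are linearly independent on $(1/2,1)$. So for each of them there is a $\chi$ whose integral against it is $1$ and against the others is $0$. Then (\ref{poly}) and (\ref{testf}) give
\[
|\mu_n|+\sum_j|b_{n,j}|=O(\Delta_n^*+\Lambda_n^2).
\]
Returning to (\ref{poly}), we find $\Lambda_n=O(\Delta_n^*+\Lambda_n^2)$. As $\Lambda_n\to0$, this gives $\Lambda_n=O(\Delta_n^*)$, and hence $\mu_n=O(\Delta_n^*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
The distance $\Delta_n^*$ differs from $2\Phi(|\mu_n|/2)-1$ by at most $\Delta_n^0$. So Lemma \ref{reduce} gives (\ref{lead}).

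The ratio $(\Delta_n+n^{-1/2})/R_n$ lies between $n^{-1/2}/3$ and $2n^{1/2}$. Hence, if (\ref{two}) fails, there are increasing sample sizes and designs along which the ratio tends to $\infty$ or to $0$.

If it tends to $\infty$, then $R_n\to0$, so $\rho_n\to0$. Lemma \ref{reduce} and (\ref{tri}) give $\Delta_n=O(R_n)$, a contradiction.

Suppose it tends to $0$ and $\gamma\ne0$. Then $\Delta_n\to0$. By Theorem \ref{true}(a), $\rho_n\to0$ and (L) holds. Lemma \ref{reduce} gives $\Delta_n^*=o(R_n)$. By Lemma \ref{cancel} and (\ref{tri}), $\rho_n+\Delta_n^0=O(\Delta_n^*)=o(R_n)$. Also $n^{-1/2}=o(R_n)$. Thus $R_n=o(R_n)$, again a contradiction.
\end{proof}

\head{4. THE CENTRAL LIMIT THEOREM FOR THE ESTIMATOR OF THE INTERCEPT $\theta$}

Miao, Yang and Shen (2007) proved that
\begin{equation}\label{cltth}
\frac{\sqrt n}\sigma(\hat\theta_n-\theta)\dto N(0,1)
\end{equation}
under their conditions for (\ref{clt}) together with $n\bar x_n^2/S_n\to0$. The exact condition does not involve $h_n$, and it does not require $\hat\beta_n$ to be asymptotically normal.

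\begin{thm}\label{intercept}
Under model (C), (\ref{cltth}) holds if
\begin{equation}\label{condth}
\frac n{S_n}\to0\qquad\text{and}\qquad\frac{n\bar x_n^2}{S_n}\Big(1+\frac{n^2}{S_n}\Big)\to0.
\end{equation}
If $\gamma\ne0$, then (\ref{condth}) is also necessary.
\end{thm}

\begin{proof}
Put
\[
\tau_n=\frac{n\gamma}{D_n},\qquad p_n=\frac{\sigma\bar x_n\sqrt{nS_n}}{D_n},\qquad q_n=\frac{n^{3/2}\bar x_n}{D_n}.
\]
Condition (\ref{condth}) says that $n/D_n$, $p_n$ and $q_n$ tend to $0$. By (\ref{id}),
\[
\hat D_n(\hat\beta_n-\beta)=\sigma\sqrt{S_n}Z_n+n(\gamma+o_P(1)).
\]
Since $\sqrt{S_n}/D_n\to0$, (\ref{den}) gives $\hat\beta_n-\beta=\tau_n+o_P(1)$. From the identity $\hat\theta_n-\theta=\bar\nu_n-(\hat\beta_n-\beta)(\bar x_n+\bar\delta_n)$ we now get
\begin{equation}\label{expth}
\sqrt n(\hat\theta_n-\theta)=\sqrt n(\bar\nu_n-\tau_n\bar\delta_n)-p_nZ_n-\gamma q_n+o_P(1+|p_n|+|q_n|).
\end{equation}
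This proves sufficiency.

Assume (\ref{cltth}) and $\gamma\ne0$. Passing to subsequences, let $\tau_n\to\tau$ and $Z_n\dto G$. Then $G$ has mean zero and finite variance, and by Lemma \ref{linear} it is not a point mass. If $|p_n|+|q_n|$ were unbounded, dividing (\ref{expth}) by it would give $p'G+\gamma q'=0$ with $|p'|+|q'|=1$, which is impossible. So we may assume $p_n\to p$ and $q_n\to q$. By Lemma \ref{couple},
\[
G_0-pG-\gamma q\sim N(0,\sigma^2),
\]
where $G_0\sim N(0,\|\nu-\tau\delta\|^2)$ is independent of $G$. Comparing means gives $q=0$.

Suppose $\tau\ne0$. Then $\sqrt n\,\bar x_n=\gamma q_n/\tau_n\to0$, and so $p=0$. Comparing variances gives $\tau(2\gamma-\tau\sigma_1^2)=0$. This is impossible, because $0<\tau/\gamma\le\sigma_1^{-2}$. Thus $\tau=0$, that is, $n/D_n\to0$. Comparing variances now gives $p=0$.
\end{proof}

\head{5. FURTHER DISCUSSIONS}

Miao, Yang and Shen (2007, Section 4) conclude that $n/\sqrt{S_n}\to0$ is necessary for their theorem. Their argument shows that it is necessary for $\sum_i\delta_i^2/\sqrt{S_n}\to0$, which is one step of their proof. By Theorem \ref{true}(a), it is indeed necessary for (\ref{clt}) when $\gamma\ne0$. It is never necessary when $\gamma=0$. To see this, take $x_i=\sqrt i$. Then $S_n\sim n^2/18$, $h_n\to0$, and (\ref{zero}) holds by dominated convergence.

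After centering at $\beta+\tau_n$, where $\tau_n=n\gamma/D_n$, light-tailed errors require no growth of $S_n$ at all.

\begin{cor}
Under model (C), assume that $\ee\varepsilon^4+\ee\delta^4<\infty$ and that $\pp(\delta(\varepsilon-c\delta)=0)<1$ for every real $c$. Then $\hat\beta_n$ is asymptotically normal if and only if
\begin{equation}\label{four}
d(U_{\tau_n})\,\max_{i\le n}\frac{|x_i-\bar x_n|}{\sqrt{S_n+n}}\to0.
\end{equation}
In that case $T_n\dto N(0,1)$ with $t_n=\tau_n$ and $B_n^2=S_n\|U_{\tau_n}\|^2+n\|W_{\tau_n}\|^2$.
\end{cor}

\begin{proof}
Put $\lambda=n\sigma_1^2/D_n$ and $t^*=\gamma/\sigma_1^2$, so that $\tau_n=\lambda t^*$. By hypothesis, no $U_t$ vanishes, and neither does $W_{t^*}=\delta(\nu-t^*\delta)$. Hence
\[
B_n^2/D_n=(1-\lambda)\|U_{\lambda t^*}\|^2+\lambda\|W_{\lambda t^*}\|^2/\sigma_1^2
\]
is a positive continuous function of $\lambda\in[0,1]$. So $B_n^2\asymp S_n+n$ and $\|U_{\tau_n}\|\asymp1$, and (A3) is equivalent to (\ref{four}). The variables $W_{\tau_n}^2$ are uniformly integrable, so (A1), (A2) and (A4) hold with $\mu=0$ and $s=1$. By (\ref{den}) and (\ref{id}), $T_n$ is tight. Apply Theorem \ref{main} and Lemma \ref{test}.
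\end{proof}

With heavier tails, spreading the design can destroy asymptotic normality.

\begin{cor}
Under model (C), let $\varepsilon$ and $\delta$ be independent, $\beta\ne0$ and $\max_ia_i^2/D_n\to0$. Assume that $\pp(\delta^2>y)\sim cy^{-\alpha}$ as $y\to\infty$, where $c>0$ and $1<\alpha<2$. Then $\hat\beta_n$ is asymptotically normal if and only if
\begin{equation}\label{heavy}
\frac{n^{1/\alpha}S_n}{(S_n+n)^{3/2}}\to0.
\end{equation}
\end{cor}

\begin{proof}
Take $t_n=\tau_n$ and put $b_n=\beta+\tau_n=\beta S_n/D_n$. Then
\[
W_{\tau_n}=\delta\varepsilon-b_n(\delta^2-\sigma_1^2),
\]
and (\ref{heavy}) says that $|b_n|n^{1/\alpha}=o(\sqrt{D_n})$. We have $\ee(\delta\varepsilon)^2<\infty$. Also $\sum_i(\delta_i^2-\sigma_1^2)=O_P(n^{1/\alpha})$, by the stable limit theorem (Feller, 1971, XVII.5). So $T_n$ is tight for $B_n=\sqrt{D_n}+|b_n|n^{1/\alpha}$.

If $\hat\beta_n$ is asymptotically normal, Lemma \ref{test} gives (A2). Since $n\pp(|\delta\varepsilon|>rB_n)\to0$ for all $r>0$, it follows that $n\pp(|b_n|\delta^2>B_n)\to0$. Hence $|b_n|n^{1/\alpha}=o(B_n)$, which is (\ref{heavy}).

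Conversely, under (\ref{heavy}) the right side of (\ref{id}) equals
\[
\sum_i(a_iU_{\tau_n,i}+\delta_i\varepsilon_i)+o_P(\sqrt{D_n}).
\]
The sum has variance $S_n\|U_{\tau_n}\|^2+n\sigma_1^2\sigma_2^2\asymp D_n$. It satisfies Lindeberg's condition, because $\tau_n$ is bounded and $\max_ia_i^2/D_n\to0$.
\end{proof}

For example, let $S_n\asymp n^s$ in the last corollary. Then asymptotic normality fails exactly when $3/2-1/\alpha\le s\le2/\alpha$. It holds both for more concentrated and for more dispersed designs.

\head{BIBLIOGRAPHY}

\bib Bickel, P.J. and Freedman, D.A. (1981). Some asymptotic theory for the bootstrap. {\it Ann. Statist.}, {\bf 9}, 1196--1217.

\bib Chen, L.H.Y. and Shao, Q.M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. {\it Bernoulli}, {\bf 13}, 581--599.

\bib Fan, G.L., Liang, H.Y., Wang, J.F. and Xu, H.X. (2010). Asymptotic properties for LS estimators in EV regression model with dependent errors. {\it AStA Adv. Stat. Anal.}, {\bf 94}, 89--103.

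\bib Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol.~2, 2nd ed. Wiley, New York.

\bib Gleser, L.J., Carroll, R.J. and Gallo, P.P. (1987). The limiting distribution of least squares in an errors-in-variables regression model. {\it Ann. Statist.}, {\bf 15}, 220--233.

\bib Gnedenko, B.V. and Kolmogorov, A.N. (1954). {\it Limit Distributions for Sums of Independent Random Variables.} Addison-Wesley, Cambridge, Mass.

\bib H\'ajek, J. (1961). Some extensions of the Wald--Wolfowitz--Noether theorem. {\it Ann. Math. Statist.}, {\bf 32}, 506--523.

\bib Hall, P. (1982). {\it Rates of Convergence in the Central Limit Theorem.} Pitman, Boston.

\bib Hall, P. and Barbour, A.D. (1984). Reversing the Berry--Esseen inequality. {\it Proc. Amer. Math. Soc.}, {\bf 90}, 107--110.

\bib Liu, J.X. and Chen, X.R. (2005). Consistency of LS estimator in simple linear EV regression models. {\it Acta Math. Sci.}, {\bf 25B}, 50--58.

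\bib Lockhart, R.A. (2016). Inefficient best invariant tests. arXiv:1608.05994.

\bib Martsynyuk, Yu.V. (2007). New multivariate central limit theorems in linear structural and functional error-in-variables models. {\it Electron. J. Statist.}, {\bf 1}, 347--380.

\bib Martsynyuk, Yu.V. (2013). On consistency of the least squares estimators in linear errors-in-variables models with infinite variance errors. {\it Electron. J. Statist.}, {\bf 7}, 2851--2874.

\bib Miao, Y., Wang, K. and Zhao, F. (2011). Some limit behaviors for the LS estimator in simple linear EV regression models. {\it Statist. Probab. Lett.}, {\bf 81}, 92--102.

\bib Miao, Y., Yang, G. and Shen, L. (2007). The central limit theorem for LS estimator in simple linear EV regression models. {\it Comm. Statist. Theory Methods}, {\bf 36}, 2263--2272. arXiv:math/0701162.

\bib Petrov, V.V. (1995). {\it Limit Theorems of Probability Theory.} Oxford Univ. Press, Oxford.

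\bib Zhang, Y., Liu, X., Yu, Y. and Hu, H. (2020). Asymptotic normality and mean consistency of LS estimators in the errors-in-variables model with dependent errors. {\it Open Math.}, {\bf 18}, doi:10.1515/math-2020-0052.

\end{document}
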